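# Finite-Sample Guarantees for Gradient-Regularized Two-Layer Networks: Noisy Training Gradients Suffice

Claude

*Autonomous unpublished manuscript*

Gradient regularization is the first-order form of Wasserstein distributionally robust optimization. Its guarantees for neural networks rest on constraints on the weights and on a transportation-information inequality for the data. We show that for two-layer networks both can be dropped if the gradient is measured at randomly perturbed training points. For every distribution on $[-1,1]^d$, the generalization gap of every network of width $m$ is at most $\tilde O(\sqrt{m/n})$ times the sum of the root-mean-square partial derivatives at these points. The weights and the Lipschitz activations are arbitrary, and $d$ enters only through logarithms. The same rate holds for the Euclidean gradient norm when the data lie in the Euclidean unit ball. The rate is optimal up to logarithms, and the bound fails without noise or with one more layer. The proof combines random partitions of frequency space with a recursive estimate of the part of a network that the sample does not see.

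## 1. Introduction

Gao [9] explained the out-of-sample performance of Wasserstein distributionally robust optimization (DRO) through inequalities of the form
$$\mathbb E_{\mathbb P}[f]\le \mathbb E_{\mathbb P_n}[f]+\rho_n\,\mathcal V(f)+\epsilon_n,\qquad \forall f\in\mathcal F .$$
Here $\mathbb P$ is the true distribution, $\mathbb P_n$ is the empirical distribution, and the *variation* $\mathcal V(f)$ is a Lipschitz norm or a gradient norm. The empirical gradient norm is especially useful, because it can be evaluated during training.

For two-layer networks of width $m$, Example 6 of [9] gives such a bound with $\rho_n$ of order $\sqrt{m/n}$. It assumes Talagrand's inequality $T_2$, smooth activations, orthonormal first-layer weights, and a nondegeneracy condition. The last two assumptions make the gradient norm comparable to a norm of the weights, and the complexity is then bounded through the weights. This leaves open whether the gradient penalty does anything by itself.

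*With no constraint on the weights, and none on the data except boundedness, do the gradients around the training points control the generalization gap of a two-layer network?*

Gradients exactly at the training points do not, since a network can be flat there. We show that one fixed, multiscale perturbation of the training points is enough.

THEOREM (INFORMAL). *Let $\mathbb P$ be any distribution on $[-1,1]^d$, and let $\tilde{\mathbb P}_n$ be $\mathbb P_n$ perturbed by Cauchy noise of a random scale. With high probability, every two-layer network $f$ of width $m$ satisfies*
$$\big|\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f]\big|\le \tilde O\Big(\sqrt{\frac mn}\Big)\sum_{j=1}^d\|\partial_jf\|_{\tilde{\mathbb P}_n,2}.$$

There is no remainder, and the right-hand side involves nothing unknown. For linear $f$ the sum is the Lasso penalty. In general the network has $md$ unconstrained weights and $m$ arbitrary activations, yet the radius depends on $d$ only logarithmically. A linear change of variables gives the same guarantee for the Euclidean gradient norm used in [9].

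The route taken in [9] is to prove a bound with the true gradient norm and then compare the true and empirical gradient norms. In our setting their ratio is unbounded (Remark 1). We use two other ingredients.

First, in Section 3.1, we show that a function with a short description is controlled by its empirical norm outside a set of small probability. We bound it on that set by splitting it repeatedly into random halves.

Second, in Section 3.2, we cut the spectrum of the network, which lies on $m$ lines, by a random grid. The squared empirical norms of the pieces add up on average to a squared norm under Cauchy noise. A second grid gives each piece a short description. Neither step needs a bound on an individual neuron, so neurons may cancel arbitrarily.

**Related Work**

Gradient penalties go back to Drucker and Le Cun [8]. Rosasco et al. [17] proposed the sum of the norms of the partial derivatives for variable selection with kernels, together with a kernel norm penalty. The DRO guarantees that followed [9] allow nonsmooth losses or remove the remainder [1, 2, 11], but they still need a complexity bound for the loss class as an input. For networks, such bounds usually come from norms of the weights [14, 19].

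The closest results on the variation of the network itself concern the law of robustness conjectured by Bubeck, Li and Nagaraj [5]. Bubeck and Sellke [6] obtain the rate $\sqrt{m/n}$ under isoperimetry and polynomially bounded weights. Shmalo [18] removes the bound on the weights for piecewise-linear activations and spherical or Gaussian data. For arbitrary bounded data, Wu, Huang and Zhang [20] obtain $\sqrt{md/n}$, again with bounded weights. All of these use a Lipschitz constant, whereas we use an empirical average. They need control only on a bounded domain, however, while our noise leaves that domain.

Several ideas in the proof come from elsewhere. Random grids represent the Laplace kernel in [16, 3], and multiscale random partitions are a standard tool for Lipschitz functions [12]. Short unbiased descriptions are due to Maurey [15] and were developed for networks in [7]. Comparing norms through level sets is the small-ball method [10].

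Section 2 defines the regularizer, and Section 3 treats a single frequency band. Section 4 gives the guarantees and their limits, and Section 5 gives applications. Proofs are in the Appendices.

## 2. Two-Layer Networks and Gradient Regularization

**Notation.** Let $\mathcal X=[-1,1]^d$. The sample consists of $n$ i.i.d. draws from a distribution $\mathbb P$ on $\mathcal X$, or on $\mathcal X\times\mathcal Y$ when there are labels. Write $\|h\|_{\mathbb Q,2}=\mathbb E_{\mathbb Q}[|h|^2]^{1/2}$ and $\|h\|_n=\|h\|_{\mathbb P_n,2}$. Let $\mathfrak R_n$ denote the Rademacher complexity, and set $\operatorname{sgn}(0)=1$.

The letters $C,c$ denote positive universal constants that may change between occurrences. Fix $t\ge1$ and put
$$\Lambda=t+\log(2mnd).$$
We write $a\lessapprox b$ for $a\le C\Lambda^Cb$.

Let $\mathcal N_m$ be the class of functions
$$f(x)=\sum_{r=1}^m\phi_r(w_r^\top x),\qquad w_r\in\mathbb R^d,\quad \phi_r:\mathbb R\to\mathbb R\text{ Lipschitz}.$$
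Biases and output weights are absorbed in the $\phi_r$, whose Lipschitz constants are unrestricted.

Let $\Gamma\in\mathbb R^d$ have independent standard Cauchy coordinates, so that $\mathbb E[e^{\mathrm i s\xi^\top\Gamma}]=e^{-s\|\xi\|_1}$ for $s>0$. Let $J$ be an independent random integer with $\Pr\{J=k\}$ proportional to $1/(1+k^2)$. For every $g$, $x$ and $k\in\mathbb Z$,
$$\mathbb E|g(x+2^k\Gamma)|^2\le C(1+k^2)\,\mathbb E|g(x+2^J\Gamma)|^2. \tag{1}$$

DEFINITION 1 (EMPIRICAL VARIATION). *Let $\tilde{\mathbb P}_n$ be the law of $x+2^J\Gamma$ with $x\sim\mathbb P_n$, and set*
$$\mathcal V_n(f)=\sum_{j=1}^d\|\partial_jf\|_{\tilde{\mathbb P}_n,2}.$$

This is a variation in the sense of [9]. Suppose $f$ has Lipschitz gradient, and an adversary may transport $\tilde{\mathbb P}_n$ with root-mean-square displacement $\rho$ in each coordinate. By Taylor's formula and the Cauchy–Schwarz inequality, the largest possible increase of the expected loss is $\rho\mathcal V_n(f)+O(\rho^2)$.

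## 3. Variation-based Estimates for a Frequency Band

### 3.1. The Unseen Part of a Function

For $\Omega>0$ let $\theta_\Omega=2\arctan(1/(2\Omega))$. A *letter* is a function
$$x\mapsto\exp\big(\pm\mathrm i\,\theta_\Omega\operatorname{sgn}(x_j-u)\big),$$
where $j\le d$, $u\in\mathbb R$, and $\Omega\in\{\frac12,1,2,4,\dots\}$ is at most $n$.

DEFINITION 2 (SIZE). *A function has* size $k$ *if it equals $\sum_{r=0}^k\alpha_r\,\omega_1\cdots\omega_r$ for some $\alpha_r\in\mathbb C$ and letters $\omega_1,\dots,\omega_k$. It has* modulus of size $k$ *if its absolute value is that of a function of size $k$.*

Let $\eta=C_0\Lambda/n$, where $C_0$ is a large universal constant. The seminorm
$$T_k(h)=\sup\big\{\mathbb E_{\mathbb P}[|h|\mathbf 1_B]:\ \mathbb P(B)\le28k\eta\big\}$$
measures how much of $h$ lies on a rare event.

An *atom* is a function $a$ obtained by truncating the real part of a function of size $k\ge1$ at the levels $\pm1/(k\eta)$, provided that $\mathbb E_{\mathbb P}[a^2]\le 28/(k\eta)$. The set $\mathcal A$ of atoms is symmetric and does not depend on the sample. Define
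$$\|h\|_{\mathcal A}=\inf\Big\{\sum_r|\lambda_r|+\Big\|h-\sum_r\lambda_ra_r\Big\|_{L^1(\mathbb P+\mathbb P_n)}\Big\},$$
where the infimum is over finite sums with $\lambda_r\in\mathbb C$ and $a_r\in\mathcal A$. This is a continuous seminorm on $L^1(\mathbb P+\mathbb P_n)$, so Jensen's inequality applies to it.

LEMMA 1. *We have $\mathbb E[\mathfrak R_n(\mathcal A)]\le C\Lambda$. Moreover, the following hold on an event $\mathcal E$ of probability at least $1-e^{-\Lambda}$.*

(I) *Every bounded measurable $h$ satisfies $|\mathbb E_{\mathbb P}[h]-\mathbb E_{\mathbb P_n}[h]|\le C\Lambda\|h\|_{\mathcal A}$.*

(II) *If $h$ has modulus of size $k\ge0$, then $T_K(h)\le T_k(h)+28\sqrt{K\eta}\,\|h\|_n$ for every $K\ge0$.*

(III) *If $h$ has size $k\ge1$, then $\|h\|_{\mathcal A}\le2T_k(h)+4\sqrt{k\eta}\,\|h\|_n$.*

The sample does not directly control $T_k(h)$. The next result passes this term on to the summands of $h$, at a cost that the sample does control. Applying (II) to each of $N$ summands would lose a factor $\sqrt N$. We lose only a logarithm.

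PROPOSITION 1 (**Splitting**). *Let $h=h_1+\dots+h_N$ and $k=k_1+\dots+k_N$. Suppose that $\sum_{r\in I}h_r$ has modulus of size $\sum_{r\in I}k_r$ for every subset $I$. Then on $\mathcal E$, for every $K\ge0$,*
$$T_K(h)\le\sum_rT_{k_r}(h_r)+C\log(2N)\sqrt{(K+k)\eta}\,\Big(\|h\|_n^2+\sum_r\|h_r\|_n^2\Big)^{1/2}.$$

### 3.2. Random Grids in Frequency Space

Fix the sample and $\Omega\in\{1,2,4,\dots\}$. Let $\mathbb L\subset\mathbb R^d$ be a union of $m$ lines through the origin. Let $g$ be an exponential sum with frequencies in a finite set $S\subset\mathbb L$. Choose a sample point $x^0$ with
$$\mathbb E|g(x^0+2^J\Gamma)|^2\le\|g\|^2_{\tilde{\mathbb P}_n,2}, \tag{2}$$
and write
$$g=\sum_{\xi\in S}b_\xi e_\xi,\qquad e_\xi(x)=e^{\mathrm i\xi^\top(x-x^0)}.$$

A *cut* is a hyperplane $\{\xi_j=v\}$. In a *grid of rate $s$*, the positions $v$ form an independent Poisson process of rate $s$ on each axis. The number of cuts separating $\xi$ from $\xi'$ is then Poisson with mean $s\|\xi-\xi'\|_1$. We use *coarse grids* of all rates, coupled so that they increase with the rate. Independently, we use one *fine grid* of rate
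$$R=2/\sin\theta_\Omega=2\Omega+1/(2\Omega)\le3\Omega .$$

Give each fine cut on axis $j$ an independent mark $U$, uniform on $[x^0_j-2,x^0_j+2]$. For $A\subset S$ define
$$\tilde e_\xi(x)=\prod_{j=1}^d\ \prod_{\text{fine cuts between $0$ and }\xi_j}\exp\big(\mathrm i\theta_\Omega\operatorname{sgn}(\xi_j)\operatorname{sgn}(x_j-U)\big),\qquad h_A=\sum_{\xi\in A}b_\xi\tilde e_\xi .$$

For $l\ge1$, let $\Pi_l$ be the partition of $S$ by the coarse grid of rate $(2^l-1)/\Omega$. If $2^l\ge\Omega^2$, let $\Pi_l^*$ be the partition by the fine grid together with the coarse grid of rate $2^{l+2}/\Omega-R$. This partition refines $\Pi_l$. A cell $A$ is *inner* if it lies in $\{\|\xi\|_1\le2\Omega\}$. Let $m_A$ be the number of lines that meet $A$.

LEMMA 2 (**Square function**). *Let $x\in\mathcal X$.*

(I) *For fixed $A\subset S$, we have $\mathbb E[h_A(x)]=\sum_{\xi\in A}e^{-\|\xi\|_1/\Omega}b_\xi e_\xi(x)$.*

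(II) $\mathbb E\sum_{A\in\Pi_l}|h_A(x)|^2=\mathbb E|g(x+2^l\Gamma/\Omega)|^2$.

(III) *For $A\in\Pi_l^*$ the function $|h_A|$ is constant, and $\mathbb E\sum_{A\in\Pi_l^*}|h_A|^2=\mathbb E|g(x^0+2^{l+2}\Gamma/\Omega)|^2$.*

LEMMA 3 (**Geometry of the cells**). *There is a random variable $Z\ge1$, with $\mathbb E[Z^p]\le C_p(\Lambda+\log\Omega)^p$ for every $p\ge1$, such that the following hold for all $l$.*

(I) *If $\xi,\xi'$ share a cell of $\Pi_l$ and $\|\xi\|_1\le2\Omega$, then $\|\xi-\xi'\|_1\le Zl2^{-l}\Omega$.*

(II) *The sum of $m_A$ over the inner cells of $\Pi_l$, or of $\Pi_l^*$, is at most $Zl2^lm$.*

(III) *At most $Z(1+\Omega\|\xi-\xi'\|_1)$ fine cuts separate any $\xi,\xi'\in\mathbb L$ of $\ell_1$-norm at most $2\Omega$.*

### 3.3. The Estimate for a Single Band

An *$\Omega$-multiplier* is a function $M:\mathbb R^d\to\mathbb C$ that is bounded by $1$, is $1/\Omega$-Lipschitz for $\|\cdot\|_1$, and vanishes for $\|\xi\|_1\ge2\Omega$. Write $M[g]=\sum_\xi M(\xi)b_\xi e_\xi$.

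THEOREM 1 (**Single band**). *Let $g$ be as above and let $M$ be an $\Omega$-multiplier.*

(I) $\sup_{\mathcal X}|M[g]|\le C(\Lambda+\log\Omega)^4\sqrt{m\Omega}\,\|g\|_{\tilde{\mathbb P}_n,2}$.

(II) *On $\mathcal E$, if $\Omega\le n$, then $\|M[g]\|_{\mathcal A}\lessapprox\Omega\sqrt{m/n}\,\|g\|_{\tilde{\mathbb P}_n,2}$.*

The event $\mathcal E$ does not depend on $\mathbb L$, $g$ or $M$, so all three may be chosen after seeing the sample. We will take $g=\partial_jf$. Recovering $f$ from its gradient at frequency $\Omega$ gains a factor $1/\Omega$, which cancels the factor $\Omega$ in (II).

## 4. Finite-Sample Guarantees

### 4.1. Main Results

THEOREM 2 (**Gradient regularization**). *Let $\mathbb P$ be any distribution on $\mathcal X\times\mathcal Y$. Let $\ell:\mathbb R\times\mathcal Y\to[0,1]$ be measurable and 1-Lipschitz in its first argument. Set $\rho_n=C\Lambda^C\sqrt{m/n}$. With probability at least $1-e^{-t}$, every $f\in\mathcal N_m$ satisfies*
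$$\big|\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f]\big|\le\rho_n\mathcal V_n(f) \tag{3}$$
*and*
$$\mathbb E_{\mathbb P}[\ell(f(x),y)]\le\mathbb E_{\mathbb P_n}[\ell(f(x),y)]+\rho_n\big(\mathcal V_n(f)+|\mathbb E_{\mathbb P_n}[f]|\big)+C\sqrt{\Lambda/n}. \tag{4}$$

A remainder of order $n^{-1/2}$ is unavoidable in (4), as the case $f=0$ shows.

For Euclidean data we use Kashin's theorem in the following form [13]. There is a universal constant $\kappa$ and, for each $d$, a $d\times2d$ matrix $V$ with $VV^\top=(\kappa^2/d)I$ such that $V[-1,1]^{2d}$ contains the Euclidean unit ball.

COROLLARY 1 (**Euclidean gradient norm**). *Suppose $\|x\|_2\le1$ almost surely. Let $\tilde{\mathbb P}_n^V$ be the law of $x+2^JV\Gamma$ with $x\sim\mathbb P_n$. Then Theorem 2 holds with $\big\|\,\|\nabla f\|_2\big\|_{\tilde{\mathbb P}^V_n,2}$ in place of $\mathcal V_n(f)$.*

Up to logarithms, this is the radius of [9, Example 6]. It needs no $T_2$ inequality, smoothness, orthonormality or nondegeneracy.

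REMARK 1. Let $m=d=1$, and suppose the sample misses a point of positive probability. Let $f$ be a tent of slope $1$ and width $\epsilon$ at that point. As $\epsilon\to0$ we have $\mathcal V_n(f)^2=O(\epsilon)$. The same quantity computed from $\mathbb P$ is at least of order $1/\log(1/\epsilon)$. So Theorem 2 holds even though the empirical variation does not control the true variation.

### 4.2. Sharpness

PROPOSITION 2. *In each of the following statements, there is a distribution $\mathbb P$ on $\mathcal X$ such that the conclusion holds for every sample.*

(I) **(Rate)** *For $m\le n$ and some $d\le8n$, a ReLU network $f\in\mathcal N_m$ with activation $|\cdot|$ has $\mathcal V_n(f)\le1$ and $\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f]\ge c\sqrt{m/n}$.*

(II) **(Noise)** *For $d=1$, some $f\in\mathcal N_1$ vanishes near all sample points and has $\mathbb E_{\mathbb P}[f]\ge5/6$.*

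(III) **(Depth)** *For $d=6$, there are networks with seven neurons in two hidden layers that have $\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f]\ge1/2$ and arbitrarily small $\mathcal V_n(f)$.*

## 5. Applications

EXAMPLE 1 (MULTI-PRODUCT NEWSVENDOR). Orders for $m$ products are linear functions of bounded features $x$, and the demands $y_r$ are bounded. The total cost $\sum_rc_r(\beta_r^\top x-y_r)$ belongs to $\mathcal N_m$ as a function of $(x,y)$, for any Lipschitz costs $c_r$, convex or not. After scaling the data into the cube, (3) bounds the true cost of every policy by its regularized empirical cost. No bound on the $\beta_r$ is needed. ♣

EXAMPLE 2 (VARIABLE SELECTION). Let $\hat f$ minimize the right-hand side of (4) over a subclass of $\mathcal N_m$. Let $f_*$ be a fixed member of the subclass that depends on $k$ coordinates, is 1-Lipschitz for $\|\cdot\|_2$, and is bounded by $1$ on $\mathcal X$. Then $\mathcal V_n(f_*)\le\sqrt k$. By (4) and Hoeffding's inequality, with probability at least $1-2e^{-t}$,
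$$\mathbb E_{\mathbb P}[\ell(\hat f(x),y)]-\mathbb E_{\mathbb P}[\ell(f_*(x),y)]\lessapprox\sqrt{mk/n}.$$
The estimator adapts to sparsity although it never penalizes a weight. ♣

EXAMPLE 3 (FITTING NOISE). Let the labels be fair signs independent of the features, and suppose $n\ge C\Lambda^Cm$. Apply (4) to $\ell(u,y)=(1-y\bar u)/2$, where $\bar u$ is $u$ truncated to $[-1,1]$. With probability at least $1-e^{-t}$, every $f\in\mathcal N_m$ that interpolates the labels satisfies $\sqrt{n/m}\lessapprox\mathcal V_n(f)$. Thus overfitting forces large gradients on average over random perturbations of the training points, for every feature distribution. ♣

## 6. Concluding Remarks

For two-layer networks, the empirical variation controls generalization by itself once the training points are perturbed at all scales. Three questions remain.

*The $\ell_\infty$ transport cost.* The variation attached to this cost is $\|\,\|\nabla f\|_1\|_{\tilde{\mathbb P}_n,2}$, which is at most $\mathcal V_n(f)$. We have not proved Theorem 2 for this smaller quantity.

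*Local perturbations.* Our noise has heavy tails. We do not know whether perturbations confined to a fixed multiple of $\mathcal X$ suffice.

*Constants.* We have not optimized the power of $\Lambda$. The result identifies the scaling of the radius, but its constants are too large for numerical use.

## Appendix A: Proofs for Section 3

### A.1. Proofs for Section 3.1

*Proof of Lemma 1.* We use the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1]. Consider a class of sets with at most $G$ traces on any $2n$ points, and put $\beta^2=4\log(8G/\delta)/n$. With probability at least $1-\delta$, every set $B$ in the class satisfies
$$\mathbb P(B)-\mathbb P_n(B)\le\beta\sqrt{\mathbb P(B)},\qquad \mathbb P_n(B)-\mathbb P(B)\le\beta\sqrt{\mathbb P_n(B)}.$$
Together these give $|\mathbb P(B)-\mathbb P_n(B)|\le\beta\sqrt{\mathbb P(B)}+\beta^2$.

Apply this to the sets $B=\{\operatorname{Re}h>u\}$ with $h$ of size $k\ge1$. Letters have at most $Cdn^2$ restrictions to $2n$ points. Once the letters are fixed, the sets are half-spaces in $2k+2$ real features, so they have at most $(2n+1)^{2k+3}$ traces. Hence $\log G\le Ck\Lambda$. Take $\delta=2^{-k}e^{-\Lambda}$ and $C_0$ large. We obtain an event $\mathcal E$ on which, for all $k$ and all such $B$,
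$$|\mathbb P(B)-\mathbb P_n(B)|\le\sqrt{k\eta\,\mathbb P(B)}+k\eta. \tag{5}$$

(I) It suffices to bound the deviation of an atom $a$ by $C\Lambda$. If $k\eta\ge1$, then $|a|\le1$. Otherwise, integrate (5) over the level sets of $\pm a$ and use Chebyshev's inequality:
$$|\mathbb E_{\mathbb P}[a]-\mathbb E_{\mathbb P_n}[a]|\le2\int_0^{1/(k\eta)}\big(\min(1,6/u)+k\eta\big)\,du\le C\Lambda .$$

The same argument applies to $\sigma a(x)$, where $\sigma$ is an independent fair sign, using the sets $B\times\{1\}$ and $B\times\{-1\}$. On the exceptional event, of probability at most $e^{-\Lambda}\le1/n$, we use $|a|\le n$. This gives $\mathbb E[\mathfrak R_n(\mathcal A)]\le C\Lambda$.

(II) If $k=0$, then $|h|$ is constant and $T_K(h)\le\min(1,28K\eta)\|h\|_n$, which suffices.

Let $k\ge1$. Since only $|h|$ matters, assume that $h$ has size $k$. Inequality (5) implies $\mathbb P(B)\le2\mathbb P_n(B)+3k\eta$. Applying this to $\pm h$ and $\pm\mathrm ih$ gives
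$$\mathbb P\{|h|>u\}\le8\,\mathbb P_n\{|h|>u/\sqrt2\}+12k\eta,\qquad u\ge0 .$$
Put $\lambda=\|h\|_n/\sqrt{k\eta}$. Chebyshev's inequality and integration in $u$ yield
$$\mathbb P\{|h|>\lambda\}\le28k\eta,\qquad \mathbb E_{\mathbb P}[\min(|h|,\lambda)^2]\le28\|h\|_n^2. \tag{6}$$
Now use $|h|\le\min(|h|,\lambda)+|h|\mathbf 1\{|h|>\lambda\}$ and the Cauchy–Schwarz inequality.

(III) By (6), the truncation of $\operatorname{Re}h$ at $\pm\lambda$ is $\sqrt{k\eta}\|h\|_n$ times an atom. The remainder is bounded by $|h|\mathbf 1\{|h|>\lambda\}$. Its $\mathbb P$-mean is at most $T_k(h)$, and its $\mathbb P_n$-mean is at most $\sqrt{k\eta}\|h\|_n$. The imaginary part is treated in the same way. □

*Proof of Proposition 1.* Lemma 1(II) replaces $T_K(h)$ by $T_k(h)$ at a cost of $28\sqrt{K\eta}\|h\|_n$.

Let $D=\lceil\log_2N\rceil$, and label the summands by a uniformly random injection into $\{0,1\}^D$. For a binary string $v$, let $h_v$ and $k_v$ be the sums of the $h_r$ and the $k_r$ whose labels begin with $v$. Put $\Sigma_q=\sum_{|v|=q}T_{k_v}(h_v)$. Then $\Sigma_0=T_k(h)$ and $\Sigma_D=\sum_rT_{k_r}(h_r)$.

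By subadditivity and Lemma 1(II),
$$T_{k_v}(h_v)\le\sum_{v'\in\{v0,v1\}}\Big(T_{k_{v'}}(h_{v'})+28\sqrt{k_v\eta}\,\|h_{v'}\|_n\Big).$$
Since $\sum_{|v|=q}k_v=k$, it follows that
$$\Sigma_q\le\Sigma_{q+1}+28\sqrt{2k\eta}\,\Big(\sum_{|v|=q+1}\|h_v\|_n^2\Big)^{1/2}.$$
Any two distinct summands share their first $q$ bits with the same probability $p_q$. Therefore
$$\mathbb E\sum_{|v|=q}\|h_v\|_n^2=p_q\|h\|_n^2+(1-p_q)\sum_r\|h_r\|_n^2 .$$
Sum over $q<D$ and take expectations. □

### A.2. Proofs for Section 3.2

*Proof of Lemma 2.* Let $\Delta=\xi-\xi'$. The product $\tilde e_\xi\overline{\tilde e_{\xi'}}$ has one factor $\exp(\mathrm i\theta_\Omega\operatorname{sgn}(\Delta_j)\operatorname{sgn}(x_j-U))$ for each fine cut between $\xi'_j$ and $\xi_j$. Each such factor has mean
$$\cos\theta_\Omega+\mathrm i\operatorname{sgn}(\Delta_j)\,\frac{x_j-x^0_j}{2}\sin\theta_\Omega .$$
We have $R\sin\theta_\Omega=2$ and $R(1-\cos\theta_\Omega)=1/\Omega$. The generating function of the Poisson distribution therefore gives
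$$\mathbb E\big[\tilde e_\xi(x)\overline{\tilde e_{\xi'}(x)}\big]=e_\Delta(x)\,e^{-\|\Delta\|_1/\Omega}.$$
Taking $\xi'=0$ proves (I).

Independently of the fine grid, $\xi$ and $\xi'$ share a cell of $\Pi_l$ with probability $e^{-(2^l-1)\|\Delta\|_1/\Omega}$. Hence both sides of (II) equal
$$\sum_{\xi,\xi'}b_\xi\overline{b_{\xi'}}\,e_\Delta(x)\,e^{-2^l\|\Delta\|_1/\Omega}.$$

On a cell $A\in\Pi_l^*$, the function $\tilde e_\xi$ does not depend on $\xi$, so $|h_A|=|\sum_{\xi\in A}b_\xi|$. The two grids defining $\Pi_l^*$ have total rate $2^{l+2}/\Omega$, and the same expansion proves (III). □

*Proof of Lemma 3.* Let $Z\ge1$ be the smallest number for which (I)–(III) hold. It suffices to show that $\Pr\{Z>z\}\le Cm^2\Omega^4e^{-cz}$ for $z\ge C$. We use the bound $\Pr\{X>a\}\le e^{2\mathbb E[X]-a}$ for a Poisson variable $X$.

(I) Put $s=(2^l-1)/\Omega$, and divide the lines into intervals of $\ell_1$-length $1/s$. Take two intervals at distance $\delta$. The cuts that separate their closest points and meet neither interval have expected number at least $s\delta-2$. Any one of these cuts separates the intervals entirely.

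At most $Cm2^l$ intervals meet the ball of radius $2\Omega$. Each has at most $Cm(k+1)$ intervals within distance $(k+1)/s$. If (I) fails at level $l$ with constant $z$, some such pair at distance at least $(zl/2-2)/s$ is not separated. Summing over the pairs bounds this probability by $Cm^22^le^{-zl/4}$, which we then sum over $l$.

(II) The part of a line in the ball has length $4\Omega$. It meets at most $1+X$ boxes of the relevant grid, where $X$ is Poisson with mean at most $2^{l+4}$. Take a union bound over the lines and over $l$.

(III) Divide the part of $\mathbb L$ in the ball into $4m\Omega^2$ intervals of length $1/\Omega$. For two intervals at distance $\delta$, count the fine cuts that separate some point of one from some point of the other. This count is Poisson with mean at most $R(\delta+2/\Omega)\le6(1+\Omega\delta)$. Take a union bound over the pairs. □

### A.3. Proof of Theorem 1

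*Step 1: Telescoping.* For each cell $A$, choose $\xi_A\in A$ of largest $\ell_1$-norm. Let $u$ be a function that vanishes for $\|\xi\|_1\ge2\Omega$, is bounded by $C$, and is $C\nu/\Omega$-Lipschitz for some $\nu\ge1$.

Put $c_A=u(\xi_A)$ for $A\in\Pi_1$. For $l\ge2$ and $A\in\Pi_l$ with parent $A'\in\Pi_{l-1}$, put $c_A=u(\xi_A)-u(\xi_{A'})$. Almost surely the cells are eventually singletons. Hence $u(\xi)$ is the sum, over all levels, of the coefficients of the cells containing $\xi$.

If $A$ is not inner, neither is its parent, so $c_A=0$. For an inner cell $A\in\Pi_l$, Lemma 3(I) gives
$$|c_A|\le CZl\min(1,\nu2^{-l}). \tag{7}$$
The coefficients depend only on the coarse grids. By Lemma 2(I),
$$\sum_\xi u(\xi)e^{-\|\xi\|_1/\Omega}b_\xi e_\xi=\sum_{l\ge1}\ \sum_{A\in\Pi_l\text{ inner}}c_A\,\mathbb E[h_A\mid\text{coarse grids}]. \tag{8}$$

*Step 2: Proof of (I).* Fix $x\in\mathcal X$. Take $u(\xi)=M(\xi)e^{\|\xi\|_1/\Omega}e_\xi(x)$, for which $\nu=\Omega$. The left-hand side of (8), evaluated at $x^0$, equals $M[g](x)$. Taking expectations and using (7) and Lemma 3(II), we get
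$$|M[g](x)|\le C\sum_l\min(1,\Omega2^{-l})\sqrt{2^lm}\;\mathbb E\Big[(Zl)^{3/2}\Big(\sum_{A\in\Pi_l}|h_A(x^0)|^2\Big)^{1/2}\Big].$$
By the Cauchy–Schwarz inequality, Lemma 2(II), (1) and (2), the expectation is at most $C(l+\Lambda+\log\Omega)^4\|g\|_{\tilde{\mathbb P}_n,2}$. Summing over $l$ proves (I).

*Step 3: Sizes of the pieces.* Now let $\Omega\le n$. Take $u(\xi)=M(\xi)e^{\|\xi\|_1/\Omega}$, for which $\nu=1$. By (7), (8) and Jensen's inequality,
$$\|M[g]\|_{\mathcal A}\le C\sum_ll2^{-l}\,\mathbb E\Big[Z\sum_{A\in\Pi_l\text{ inner}}\|h_A\|_{\mathcal A}\Big]. \tag{9}$$

Fix $l$ and let $L=2\log_2\Omega$. Let $\mathcal P_0$ consist of the inner cells of $\Pi_l$. Let $\mathcal P_1,\dots,\mathcal P_L,\mathcal P_{L+1}$ be its successive refinements by $\Pi_{l+1},\dots,\Pi_{l+L},\Pi^*_{l+L}$.

Give each $A\in\mathcal P_q$ a base point. This is $0$ if $q=0$, and otherwise it is $\xi_{A'}$, where $A'\in\mathcal P_{q-1}$ is the parent of $A$. For each line meeting $A$, travel straight from the base point to the first point of $A$ on that line, then to the last such point, and back. These $m_A$ triangles form a closed path through all of $A$. Let $K_A$ be one plus the number of times this path crosses a fine cut.

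Each crossing multiplies $\tilde e_\xi$ by a letter. Since $\tilde e_0=1$ and $|\tilde e_\xi|=1$, we obtain two facts.

- For $A\in\mathcal P_0$, the function $h_A$ has size $K_A$.
- For any family of cells with a common parent, $\sum h_A$ has modulus of size $\sum K_A$. To see this, concatenate their closed paths.

Each side of a triangle has length at most $4\Omega$ when $q=0$. When $q\ge1$, it has length at most $2Z(l+q)2^{-l-q}\Omega$ by Lemma 3(I). Now use Lemma 3(II), Lemma 3(III) and $2^q\le2\Omega^2$. For $0\le q\le L+1$,
$$\sum_{A\in\mathcal P_q}K_A\le CZ^3(l+q)^2\,m\,2^{l+q}\,(1+2^{-q}\Omega^2)\le W:=CZ^3(l+\Lambda)^2\,m\,2^l\Omega^2 .$$
In particular, each $\mathcal P_q$ has at most $W$ cells.

*Step 4: Recursion.* Put
$$Q_q=\Big(\sum_{A\in\mathcal P_q}\|h_A\|_n^2\Big)^{1/2},\qquad \tau_q=\sum_{A\in\mathcal P_q}T_{K_A}(h_A).$$
Apply Lemma 1(III) to the cells of $\mathcal P_0$, and Proposition 1 to each cell and its children. On $\mathcal P_{L+1}$ the moduli are constant, so Lemma 1(II) applies with $k=0$. After summation over the cells, the Cauchy–Schwarz inequality gives
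$$\begin{aligned}
\sum_{A\in\mathcal P_0}\|h_A\|_{\mathcal A}&\le2\tau_0+4\sqrt{W\eta}\,Q_0,\\
\tau_q&\le\tau_{q+1}+C\log(2W)\sqrt{W\eta}\,(Q_q+Q_{q+1}),\qquad 0\le q\le L,\\
\tau_{L+1}&\le28\sqrt{W\eta}\,Q_{L+1}.
\end{aligned}$$
Since $\log(2W)\le CZ(l+\Lambda)$, these inequalities imply
$$\sum_{A\in\mathcal P_0}\|h_A\|_{\mathcal A}\le CZ^3(l+\Lambda)^3\,2^{l/2}\,\Omega\sqrt{m/n}\sum_{q=0}^{L+1}Q_q .$$
By Lemma 2, (1) and (2), we have $\mathbb E[Q_q^2]^{1/2}\le C(l+\Lambda)\|g\|_{\tilde{\mathbb P}_n,2}$ for every $q$. Substitute into (9), and use the Cauchy–Schwarz inequality with the moment bounds on $Z$:
$$\|M[g]\|_{\mathcal A}\le C\,\Omega\sqrt{m/n}\,\|g\|_{\tilde{\mathbb P}_n,2}\sum_{l\ge1}(l+\Lambda)^C2^{-l/2}.$$
This proves (II). □

## Appendix B: Proofs for Section 4

### B.1. Proofs for Section 4.1

*Proof of Theorem 2.* Steps 1–4 show that on $\mathcal E$,
$$\|f-\mathbb E_{\mathbb P_n}[f]\|_{\mathcal A}\lessapprox\sqrt{m/n}\;\mathcal V_n(f),\qquad\forall f\in\mathcal N_m. \tag{10}$$

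*Step 1: Reduction to exponential sums.* We may assume that every $w_r$ is nonzero. Restrict $\phi_r$ to $[-q,q]$ and extend it by reflection to a $4q$-periodic function. A Fejér mean $\phi_{r,q}$ of high enough order satisfies
$$\sup_{[-q,q]}|\phi_{r,q}-\phi_r|\le\frac1q,\qquad\int_{-q}^q|\phi'_{r,q}-\phi_r'|^2\le\frac1q,\qquad|\phi'_{r,q}|\le\|\phi_r\|_{\rm Lip}.$$
As $q\to\infty$, the resulting networks converge to $f$ uniformly on $\mathcal X$. Their variations converge to $\mathcal V_n(f)$, because $w_r^\top x$ has a density under $\tilde{\mathbb P}_n$. So it suffices to prove (10) for finite exponential sums with frequencies in $\mathbb L=\bigcup_r\mathbb Rw_r$.

Let $\chi(s)=\min(1,(2-s)_+)$. Put $\chi_1(\xi)=\chi(\|\xi\|_1)$, and for $\Omega=2,4,\dots$ put
$$\chi_\Omega(\xi)=\chi(\|\xi\|_1/\Omega)-\chi(2\|\xi\|_1/\Omega).$$
Then $f=\sum_\Omega f_\Omega$, where $f_\Omega=\chi_\Omega[f]$.

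*Step 2: The bands $\Omega\ge2$.* Consider the at most $2m$ sign vectors $v=\pm\operatorname{sgn}(w_r)$. For $\xi\in\mathbb L$ we have $\max_vv^\top\xi=\|\xi\|_1$. With $\beta=4\log(2m)/\Omega$, define
$$\psi(\xi)=\frac{\sum_vv\,e^{\beta v^\top\xi}}{\sum_ve^{\beta v^\top\xi}}\in[-1,1]^d .$$
The weights in this average have entropy at most $\log(2m)$. So for $\xi\in\mathbb L$ in the support of $\chi_\Omega$,
$$\psi(\xi)^\top\xi\ge\|\xi\|_1-\Omega/4\ge\Omega/4 .$$
Each partial derivative of $\psi_j$ is $\beta$ times a covariance of two signs. Hence $\psi_j$ is $\beta$-Lipschitz for $\|\cdot\|_1$. It follows that
$$M_j(\xi)=\frac{\chi_\Omega(\xi)\,\psi_j(\xi)}{\mathrm i\max(\psi(\xi)^\top\xi,\ \Omega/4)}$$
is $C\Lambda/\Omega$ times an $\Omega$-multiplier, and that $f_\Omega=\sum_jM_j[\partial_jf]$.

Apply Theorem 1 to each $\partial_jf$ and sum over $j$. Part (I) gives, for all $\Omega\ge2$,
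$$\sup_{\mathcal X}|f_\Omega|\le C(\Lambda+\log\Omega)^5\sqrt{m/\Omega}\;\mathcal V_n(f).$$
Part (II) gives $\|f_\Omega\|_{\mathcal A}\lessapprox\sqrt{m/n}\,\mathcal V_n(f)$ for the at most $C\Lambda$ bands with $\Omega\le n$. For $\Omega>n$ we use $\|h\|_{\mathcal A}\le2\sup_{\mathcal X}|h|$. Summing over the bands,
$$\|f-f_1\|_{\mathcal A}\lessapprox\sqrt{m/n}\;\mathcal V_n(f),\qquad\sup_{\mathcal X}|f-f_1|\lessapprox\sqrt m\;\mathcal V_n(f). \tag{11}$$

*Step 3: The lowest band.* Expand $\partial_jf_1(x)=\sum_\alpha c_{j\alpha}x^\alpha$ in its Taylor series. Choose unimodular numbers $\varepsilon_\alpha$ with $\varepsilon_\alpha c_{j\alpha}=|c_{j\alpha}|$. Then
$$\sum_\alpha|c_{j\alpha}|=M[\partial_jf](0),\qquad M(\xi)=\chi_1(\xi)\sum_\alpha\varepsilon_\alpha\frac{(\mathrm i\xi)^\alpha}{\alpha!}.$$
The last series and its first partial derivatives are bounded by $e^{\|\xi\|_1}$. So $M$ is a constant times a 1-multiplier, and Theorem 1(I) gives $\sum_{j,\alpha}|c_{j\alpha}|\lessapprox\sqrt m\,\mathcal V_n(f)$.

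On $\mathcal X$, a monomial of degree $k$ is the expectation of a product of $k$ factors $\operatorname{sgn}(x_j-U)$, with independent $U$ uniform on $[-1,1]$. Since $\theta_{1/2}=\pi/2$, each factor is $-\mathrm i$ times a letter. The product therefore has size $k$ and modulus $1$. By Lemma 1(II) and (III), the monomial has seminorm at most $C\sqrt{k\eta}$. In the same way, $\|1\|_{\mathcal A}\le C\sqrt\eta$. Finally,
$$f_1(x)-f_1(0)=\sum_{j,\alpha}\frac{c_{j\alpha}}{|\alpha|+1}\,x_jx^\alpha .$$
Hence $f_1-f_1(0)$ also satisfies both bounds in (11).

*Step 4: The constant term.* We have shown that $f-f_1(0)$ satisfies both bounds in (11). The second gives $|f_1(0)-\mathbb E_{\mathbb P_n}[f]|\lessapprox\sqrt m\,\mathcal V_n(f)$. Combining this with the first bound and $\|1\|_{\mathcal A}\le C\sqrt\eta$ proves (10). Lemma 1(I) now gives (3).

*Step 5: Composition with the loss.* Let $s=2^{-q}$ with $0\le q\le\lceil\log_2n\rceil$. Use symmetrization, the contraction lemma, McDiarmid's inequality, and $\mathbb E[\mathfrak R_n(\mathcal A)]\le C\Lambda$. With probability at least $1-e^{-2\Lambda}$,
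$$\sup_{h\in s\operatorname{conv}\mathcal A}\big(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb P_n}\big)[\ell(h(x),y)]\le Cs\Lambda+\sqrt{\Lambda/n}.$$
With probability at least $1-2e^{-\Lambda}\ge1-e^{-t}$, this holds for all such $s$ and $\mathcal E$ occurs.

If $\|f\|_{\mathcal A}<1$, take the smallest such $s$ exceeding $\|f\|_{\mathcal A}$. Then $s\le2\|f\|_{\mathcal A}+1/n$. Taking real parts in the definition of the seminorm, $f$ is within $s$ of $s\operatorname{conv}\mathcal A$ in $L^1(\mathbb P+\mathbb P_n)$. Since $\ell$ is 1-Lipschitz with values in $[0,1]$,
$$\big(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb P_n}\big)[\ell(f(x),y)]\le C\Lambda\|f\|_{\mathcal A}+C\sqrt{\Lambda/n}.$$
The same inequality is trivial if $\|f\|_{\mathcal A}\ge1$. Together with (10) and $\|1\|_{\mathcal A}\le C\sqrt\eta$, it proves (4). □

*Proof of Corollary 1.* Write $x=Vz$, where $z\in[-1,1]^{2d}$ is the solution of least Euclidean norm. The function $F(z)=f(Vz)$ is a network of width $m$ in $2d$ variables. Let $\mathcal V_n(F)$ be its variation for the lifted sample. By the Cauchy–Schwarz inequality,
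$$\mathcal V_n(F)\le\sqrt{2d}\;\big\|\,\|V^\top\nabla f\|_2\big\|_{\tilde{\mathbb P}_n^V,2}=\sqrt2\,\kappa\,\big\|\,\|\nabla f\|_2\big\|_{\tilde{\mathbb P}^V_n,2}.$$
Apply Theorem 2 to the law of $(z,y)$. □

### B.2. Proof for Section 4.2

*Proof of Proposition 2.* (I) The construction is in the spirit of the width lower bound in [19]. Let $N$ be a power of two with $n\le N<2n$, and take the uniform distribution on the standard basis of $\mathbb R^{2N}$. Choose $N$ coordinates missed by the sample. Let $w_1,\dots,w_m$ be orthonormal Hadamard vectors supported on them.

The function $f(x)=m^{-1/2}\sum_r|w_r^\top x|$ is 1-Lipschitz and vanishes on the sample. It equals $\sqrt{m/N}$ with probability $1/2$. Lift it to the cube as in the proof of Corollary 1, and divide by $\sqrt2\kappa$.

(II) Let $u$ be uniform on $[-1,1]$. For small $\delta>0$, there is a Lipschitz function $\phi:\mathbb R\to[0,1]$ that vanishes within $\delta$ of the sample and has $\mathbb E[\phi(u)]\ge5/6$.

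(III) Let $\mathbb P$ be the law of $(u,u,u,0,0,0)$. With $\phi$ as in (II), put
$$f_\epsilon(x)=\Big(\phi(x_1)+\phi(x_2)+\phi(x_3)-2-\frac{|x_4|+|x_5|+|x_6|}{\epsilon}\Big)_+ .$$
Then $\mathbb E_{\mathbb P_n}[f_\epsilon]=0$ and $\mathbb E_{\mathbb P}[f_\epsilon]\ge1/2$.

At a perturbed sample point, $f_\epsilon$ is positive only if the first three noise coordinates exceed $\delta$ in absolute value and the last three are below $\epsilon$. Given the scale $s=2^J$, this has probability at most $(s/\delta)^3(\epsilon/s)^3=(\epsilon/\delta)^3$. The gradient is $O(1/\epsilon)$, and it vanishes almost everywhere on $\{f_\epsilon=0\}$. Hence $\mathcal V_n(f_\epsilon)=O(\sqrt\epsilon)$ as $\epsilon\to0$. □
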